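\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Sharp visit and cohort-size thresholds for learning latent pathways
from irregular clinical time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Background:}
Latent-pathway models explain patient records as shifted, smoothed mixtures of
shared trajectories. For LP-StructGP, the Gaussian process model of Lerner
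\textit{et al.}, graph identifiability was established with the subject-level
filters held fixed, and recovery of the pathways was left open. We determine
how much data joint recovery requires when each patient has a bounded number
of measurements.

\medskip\noindent\textbf{Results:}
We consider $p$ periodic pathways of duration $T$ and total length $N=pT$.
Each of $n$ patients has unobserved gates, smoothing scales and uniform time
shifts, and is measured at $m$ random times during a follow-up of length $D$.
There is a threshold at $D^{m-1}=N$, up to a power of $\log N$. Above it, the
pathways can be estimated consistently if and only if $n/N^2\to\infty$. One
estimator then recovers the inter-task graph, the filters, the number of
pathways and the pathways themselves, up to alignment and, for even $m$, sign.
It does not need to know the law of the gates and smoothing scales. Below the
threshold, no estimator based on a cohort of polynomial size improves on the
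zero function, even if all model parameters are known. The same holds, for
every fixed $m$, when all patients share one visit schedule.

\medskip\noindent\textbf{Conclusion:}
Three irregularly timed measurements per patient suffice to learn nearly $T$
pathways, or a few pathways nearly as long as the square of the follow-up,
although no individual patient can be staged. Variation in visit times is
necessary for this to be possible with a cohort of polynomial size.
\end{abstract}

\section{Introduction}

Anticipating the course of an illness requires knowing which courses it
usually takes. These are seldom seen in full. Patients reach the hospital at
different stages, are followed for a limited time, and have each biomarker
measured on a few occasions. Typical courses must therefore be assembled from
many short records whose positions along the disease timeline are unknown.

Disease-progression models address this problem by giving each patient a
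latent time shift or stage, and often a latent
subtype~\cite{schiratti,young,chen}. Lerner \textit{et al.}~\cite{lerner}
recently built both into a multi-task Gaussian process. In their StructGP
model, clinical variables are obtained by filtering white noise through a
matrix of Gaussian filters supported on a directed acyclic graph (DAG). Their
LP-StructGP extension adds \emph{latent pathways}, which are draws of the same
process shared by the whole cohort. Each patient expresses these pathways with
individual weights, shifts and smoothing.

Lerner \textit{et al.} proved that the StructGP graph is identifiable. For
LP-StructGP their result is conditional on fixed subject-level filters, and
they leave joint identifiability and statistical recovery of the pathways
open. The difficulty is that each new patient brings new unknowns. A record of
bounded size cannot determine them, so one cannot first align the patients and
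then average. It is not clear in advance whether a large cohort can make up
for short records, or what the price would be.

In this work, we answer this question in continuous time, with soft gates,
subject-specific smoothing and an unknown filter, for periodic pathways and
uniformly distributed shifts. The answer is governed by the number of
distinguishable patterns of gaps between visits. Recovery from a cohort of
polynomial size is possible when this number exceeds the total length of the
pathways, and impossible when it falls short.

We make two contributions: (i) an estimator that jointly recovers the graph,
the filters, the number of pathways and the pathways, and (ii) lower bounds
showing that its cohort size has the optimal order and that its requirement on
the visits is optimal up to logarithmic factors. The proofs are in
Appendix~\ref{app:analysis}.

\section{Methods}

\subsection{Structured process convolution models}

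We fix the number of tasks $k$ and a constant $B>1$. Time is measured in units
comparable to the filter lengthscales.

\subsubsection{StructGP: the shared filter}

The filter is the $k\times k$ matrix function with entries
\[
 H_{vv'}(t)=S_{vv'}\exp(-t^2/\ell_{vv'}),\qquad S_{vv}=1,
\]
whose off-diagonal support is a DAG $\mathcal G$. We let $\Theta$ be the
compact set of such filters for which every $\ell_{vv'}$ and every nonzero
$|S_{vv'}|$ lies in $[1/B,B]$. We write $K=H*H^\top$ for the covariance
function and $r=\operatorname{tr}K$.

\subsubsection{LP-StructGP: pathways and subjects}

Let $\T=\R/T\mathbb Z$. The pathways are $Q_u=H*w_u$, $u=1,\dots,p$, where the
$w_u$ are independent $k$-dimensional white noises on $\T$. They are drawn
\emph{once} for the whole cohort. We regard them as one function $Q$ on the
state space
\[
 \cS=\{1,\dots,p\}\times\T,\qquad\text{of total length } N=pT.
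\]
For $s=(u,\tau)$ we put $s+t=(u,\tau+t)$. The distance $|s-s'|$ is circular
within a pathway and infinite between pathways, and $r(\infty)=0$.

Given $Q$, subjects are independent and identically distributed. A subject's
trajectory is
\begin{equation}\label{eq:model}
 Y=Z+X,\qquad
 Z(t)=\sum_{u=1}^p\pi_u\,(g_{\lambda_u}*Q_u)(t+\tau_u),\qquad
 g_\lambda(t)=e^{-t^2/\lambda}.
\end{equation}
The individual component $X=H*w$ is a fresh StructGP draw on $\R$. The shifts
$\tau_u$ are independent and uniform on $\T$. The gates $\pi$ lie in the
probability simplex and the scales $\lambda_u$ lie in $[1/B,B]$. The objects
$Q$, $X$, $\tau$ and $(\pi,\lambda)$ are mutually independent. The joint law
of $(\pi,\lambda)$ is unknown.

\subsection{Observation design}

Each of $n$ subjects has a fixed number $m$ of visits. At visit $l$, one task
$v_l$ is measured at time $t_l$. The result $y_l$ is $Y_{v_l}(t_l)$ plus an
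independent centered Gaussian error of unknown variance
$\sigma_{v_l}^2\in[1/B,B]$. The pairs $(t_l,v_l)$ are uniform on
$[0,D]\times\{1,\dots,k\}$, and independent of each other and of everything
else. Only the records $(t_l,v_l,y_l)_{l\le m}$ are observed.

We assume that the pathways are used in comparable amounts:
\begin{equation}\label{eq:balance}
 \E\pi_u\le B/p,\qquad \E\pi_u^m\ge 1/(Bp),\qquad u=1,\dots,p.
\end{equation}
This includes hard assignment with comparable prevalences. For fixed $p$ and
large enough $B$, it includes any fixed gate law under which no $\pi_u$
vanishes almost surely.

Limits are taken as $N\to\infty$ with $N^\delta\le D\le T$, for a fixed
$\delta>0$. The number of pathways may be constant or may grow.

\subsection{Recovery criterion}

The labels and time origins of the pathways are arbitrary. For an estimate
$\widehat Q$ defined on $\widehat\cS=\{1,\dots,\widehat p\}\times\T$, we set
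\begin{equation}\label{eq:loss}
 \err(\widehat Q,Q)=\inf_\psi\ \sup_{s\in\cS}\ \frac1D\int_0^D
 \big|\widehat Q(\psi(s)+t)-Q(s+t)\big|^2\,dt .
\end{equation}
The infimum is over homeomorphisms $\psi:\cS\to\widehat\cS$, and is infinite
if $\widehat p\ne p$. When $m$ is even, we also minimize over the sign of each
estimated pathway.

A small error means that every stretch of length $D$ is reproduced and that
the stretches are joined correctly. When $D=T$, \eqref{eq:loss} is the largest
mean squared error over the pathways, after the best relabeling and rigid
shifts. The zero function has error $r(0)+o_{\PP}(1)$.

\subsection{Learning procedure}

The estimator does not infer any subject-level variable. It has three steps,
which are specified in Sections~\ref{app:filter} and~\ref{app:estimator}.
\begin{enumerate}
\item Pairs of nearby visits are used to estimate the covariance of $Y$. This
covariance determines $H$ even though the subject-level filters are unknown.
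\item For each $m$-tuple of test functions in a finite family, a
median-of-means statistic estimates the expected product of their correlations
with $m$ separated portions of a trajectory.
\item Among sufficiently regular candidate pathways that reproduce these
estimates, one with the smallest number of pathways is returned.
\end{enumerate}

\section{Results}

Both theorems are stated in terms of the ratio
\[
 \varrho=N/D^{m-1}.
\]
Probabilities include the single draw of the pathways.

\subsection{Joint recovery above the visit threshold}

\begin{theorem}[Joint recovery of graph and pathways]\label{thm:upper}
Let $m\ge3$. There is an estimator
$(\widehat H,\widehat{\mathcal G},\widehat p,\widehat Q)$, depending only on
the records and on $(k,m,B,T,D)$, with the following property. If
\[
 \varrho\le(\log N)^{-(6m+3)}\qquad\text{and}\qquad n/N^2\to\infty,
\]
then $\PP(\widehat{\mathcal G}=\mathcal G,\ \widehat p=p)\to1$, and both
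$\|\widehat H-H\|_\infty$ and $\err(\widehat Q,Q)$ tend to zero in
probability. The convergence is uniform over $H\in\Theta$, the noise
variances, and the laws of $(\pi,\lambda)$ that satisfy~\eqref{eq:balance}.
\end{theorem}

\subsection{Matching lower bounds}

We say that \emph{nothing can be learned} if, for every estimator and every
$\eta>0$,
\[
 \PP\big(\err(\widehat Q,Q)\le r(0)-\eta\big)\to0 .
\]

\begin{theorem}[Necessary cohort size and number of visits]\label{thm:lower}
Let $m\ge1$. Allow the schedule $(t_l,v_l)_{l\le m}$ to have any law on
$([0,D]\times\{1,\dots,k\})^m$, independent of the other variables. Allow the
estimator to know $H$, $p$, the noise variances and the law of
$(\pi,\lambda)$.
\begin{enumerate}
\item[(a)] If $n=o(N^2)$, nothing can be learned. If $n=O(N^2)$, no estimator
has error tending to zero in probability.
\item[(b)] If $\varrho\ge(\log N)^{6m+3}$ and
$\log n\le\frac14\varrho^{1/(2m+1)}$, nothing can be learned.
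\item[(c)] If the visit times are fixed and common to all subjects, and
$\log n\le\frac14N^{1/(2m+1)}$, nothing can be learned.
\end{enumerate}
\end{theorem}

The bound on $\log n$ in (b) is at least $\frac14(\log N)^3$, so it covers
every cohort of polynomial size.

\subsection{Consequences for study design}

\paragraph{Number of visits.}
Suppose that $D=N^{\alpha+o(1)}$, where $1/\alpha$ is not an integer. A cohort
of polynomial size suffices for criterion~\eqref{eq:loss} exactly when
$m\ge\lfloor1/\alpha\rfloor+2$. With one visit fewer, at least $\exp(N^c)$
subjects are needed, for some $c>0$. Any fixed number of additional visits
leaves the order $N^2$ unchanged.

\paragraph{Three visits.}
If $D=T$, three visits suffice for up to $T/(\log N)^{21}$ pathways. If $p$ is
fixed, a follow-up of length $\sqrt T$ is necessary and sufficient, up to
logarithmic factors. With $m$ visits, $\sqrt T$ becomes $T^{1/(m-1)}$.

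\paragraph{Individual staging.}
A record consists of $m$ uses of a Gaussian channel with bounded average
power. Even given $Q$, it carries $O(1)$ nats about the subject's shifts. By
Fano's inequality, the probability of locating a given $\tau_u$ to within
$o(T)$ tends to zero. Theorem~\ref{thm:upper} therefore recovers the pathways
from patients who cannot themselves be staged.

\section{Discussion}

The two thresholds have different origins. Since the shifts are uniform, the
law of the measured values depends on the visit times only through their $m-1$
gaps. About $D^{m-1}$ gap patterns can be distinguished, and a cohort of
polynomial size reveals a polylogarithmic amount of information about each.
This must be compared with the order $N$ numbers that describe the pathways. A
common schedule supplies only one gap pattern. Separately, each record carries
$O(1/N)$ nats about the pathways, so order $N^2$ records are needed.

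The main work is to show that these two counts are the only obstructions. The
$m$-th moment of the trajectories superposes contributions from all states,
and there may be far more states than time points in a follow-up window.
Proposition~\ref{prop:local} shows that, above the visit threshold, the states
unrelated to a test function cancel, simultaneously for all test functions.
Proposition~\ref{prop:rigid} then compares two explanations of the same moment
by testing it against pieces taken from both. This gives a functional equation
whose only solutions are signed time shifts. The unknown gates and smoothing
enter the equation through a positive factor, so their law is never estimated.

\subsection{Related Work}

Among progression models, Chen \textit{et al.}~\cite{chen} prove
identifiability of subtypes and delays for noiseless parametric trajectories.
Jawad and Ravindra~\cite{jawad} obtain detection and assignment thresholds for
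two branches, with upper bounds that assume known progression times. From
Lerner \textit{et al.}~\cite{lerner} we use the model and the uniqueness of
the anchored StructGP factor.

Recovering a signal from complete, noisy, randomly rotated copies is known as
multireference alignment. The role of third moments, and more generally of
group invariants, is established in~\cite{perry,bandeira}. Mixtures of signals
are studied through parameter counts and experiments in~\cite{boumal}, and
through spectral list recovery in~\cite{moitra}. Romanov \textit{et
al.}~\cite{romanov} and Dou \textit{et al.}~\cite{dou} analyze a single
high-dimensional signal in white noise. Our passage from mutual information to
estimation error follows the approach of~\cite{romanov}, which also searches
over a net of templates.

The closest precursor of the visit threshold is the multi-segment problem of
Zehni \textit{et al.}~\cite{zehni}. By counting third-order features, they
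predict that segments of length about $\sqrt T$ are needed for one signal, and
they test this numerically. Theorems~\ref{thm:upper} and~\ref{thm:lower} prove
that such a count is the statistical threshold in the present model, at every
order $m\ge3$, with only $m$ noisy values per segment. Classical shotgun
assembly~\cite{motahari} instead uses reads that are informative enough to be
matched to each other.

Two further ideas are classical: polyspectra determine Fourier phases up to a
delay~\cite{lii}, and decompositions of tensors of order at least three are
unique under suitable rank conditions~\cite{kruskal}. The moment comparison in
our lower bound is standard for Gaussian mixtures~\cite{wu}.

\section{Limitations and perspectives}

The estimator uses exhaustive search. We do not claim that the threshold can
be reached in polynomial time, or by the marginal-likelihood algorithm
of~\cite{lerner}. The results are asymptotic and do not give sample sizes for
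a particular study.

The pathways are periodic and drawn from the model's prior, the shifts are
independent and uniform, and the visit times are uninformative. In real
cohorts, admissions concentrate at certain stages. This breaks stationarity
and may change the threshold.

The logarithmic window around $\varrho=1$ remains open. It contains the case
of two visits with $D$ comparable to $N$. For even $m$, our estimator leaves
one sign per pathway undetermined. One more visit resolves these signs, and we
do not know whether it is needed.

\section{Conclusion}

Under the stated design, the graph and the latent pathways of LP-StructGP can
be learned jointly from a bounded number of measurements per patient. Up to
logarithmic factors, a cohort of polynomial size suffices exactly when
$D^{m-1}$ exceeds the total pathway length $N$. Above this threshold,
consistent recovery is possible exactly when $n/N^2\to\infty$.

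\appendix
\section{Analysis}\label{app:analysis}

\subsection{Notation and typical pathways}

\paragraph{Conventions.}
Positive constants $c,C$ depend only on $k,m,B,\delta$. In
Theorem~\ref{thm:upper} we may take $\delta=1/(m-1)$. Inequalities are meant
for large $D$. ``With high probability'' means with probability tending to
one, uniformly over the model. We put
\[
 L=\log D,\qquad d=D/(3m),\qquad o_l=3(l-1)d\quad(l=1,\dots,m),
\]
so that $L\le\log N\le CL$. The Fourier transform is
$\widetilde f(\omega)=\int f(t)e^{-i\omega t}dt$, and a dot denotes a
derivative.

The function $r$ is a positive combination of centered Gaussians. Hence $r>0$,
$r$ decreases strictly in $|t|$, and $\widetilde r>0$. The covariance operator
of $Q$ on $L^2(\cS)$ has norm at most $C$. The covariances of $Q$, $\dot Q$,
$g_\lambda*Q$ and $X$ at distance $t$ are at most $Ce^{-ct^2}$.

\paragraph{Standard tools.}
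We use four known results.
\begin{enumerate}
\item[(T1)] Gaussian isoperimetry~\cite{bogachev}. If $\mathcal A$ is a closed
set of continuous functions and $\PP(Q\in\mathcal A)\ge1/2$, then with
probability at least $1-e^{-x^2/2}$ we have $Q=Q^0+H*h$ for some
$Q^0\in\mathcal A$ and $\|h\|_{L^2(\cS)}\le x$.
\item[(T2)] The Gaussian Poincar\'e inequality~\cite{bogachev}. For smooth
Lipschitz $F$, $\Var F(Q)\le C\,\E\|\nabla F(Q)\|_{L^2(\cS)}^2$.
\item[(T3)] If $V$ lies in the Gaussian chaoses of order at most two, then
$\PP(|V-\E V|>x\sqrt{\Var V})\le Ce^{-cx}$~\cite{janson}.
\item[(T4)] For $n$ independent copies of $V$, the median of $\beta\le n$
block means is within $C\sqrt{\beta\Var V/n}$ of $\E V$ with probability at
least $1-e^{-\beta/8}$~\cite{lugosi}.
\end{enumerate}

\paragraph{Windows and test functions.}
For $a,b:[0,d]\to\R^k$, let $\langle a,b\rangle=d^{-1}\int_0^da\cdot b$, with
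norm $\|\cdot\|$. We extend such functions by zero and set
$R_b(t)=d^{-1}\int b(x)\cdot b(x+t)\,dx$. The \emph{window} at $s\in\cS$ is
the restriction $q_s$ of $Q(s+\cdot)$ to $[0,d]$. Schur's test, applied to the
Gram kernel of the windows, gives for measurable $U\subset\cS$
\begin{equation}\label{eq:bessel}
 \int_U\langle b,q_s\rangle^2ds\le\|b\|^2\,\sup_{s\in U}
 \int_U|\langle q_s,q_{s'}\rangle|\,ds' .
\end{equation}
Let $\cB$ be the set of $C^1$ functions $b:[0,d]\to\R^k$ such that
\[
 \|b\|\le C_0,\qquad\|\dot b\|\le C_0,\qquad
 \sup_\omega|\widetilde b(\omega)|\le L\sqrt d,\qquad\int|R_b|^3\le C_0 .
\]
Since $0\in\cB$, the difference set $\cB-\cB$ contains $\cB$.

\begin{lemma}[Typical pathways]\label{lem:typical}
For a suitable constant $C_0$, the following hold with high probability.
\begin{enumerate}
\item[(i)] Each $Q_u$ is entire, $|Q_u(z)|\le L$ for
$|\operatorname{Im}z|\le2$, and $N^{-1}\int_\cS|Q|^{2m}\le C$.
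\item[(ii)] For all $s,s'\in\cS$ and $a\in[0,d]$,
\begin{equation}\label{eq:geometry}
 \Big|\frac1d\int_0^aQ(s+t)\cdot Q(s'+t)\,dt-\frac ad\,r(|s-s'|)\Big|
 \le\frac{L^2}{\sqrt d}.
\end{equation}
\item[(iii)] Every window belongs to $\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Fourier coefficient of $Q_u$ at frequency $\omega$ has variance at most
$Ce^{-c\omega^2}/T$. Thus $Q_u$ is entire, and $Q_u(z)$ is Gaussian with
bounded variance on $|\operatorname{Im}z|\le3$. For small $c$, the integral of
$e^{c|Q|^2}$ over one period of these $p$ strips has expectation at most $CN$.
It is therefore at most $N^2$ with high probability. The integrand is
subharmonic, so $|Q|\le C\sqrt{\log N}\le L$ on $|\operatorname{Im}z|\le2$.
The average of $|Q|^{2m}$ has bounded mean and variance $O(1/N)$. This proves
(i). Cauchy's estimate also gives $|\dot Q|,|\ddot Q|\le L$ on $\cS$.

The integral term in~\eqref{eq:geometry} has mean
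$(a/d)r(|s-s'|)+O(e^{-cT^2})$. By Isserlis' formula its variance is at most
$C/d$. By (T3), it deviates from its mean by more than $L^2/(2\sqrt d)$ with
probability at most $Ce^{-cL^2}$. We take a union bound over a grid of mesh
$d^{-3}$ in $(s,s',a)$, which has $e^{O(L)}$ points, and use the derivative
bounds between grid points. This proves (ii).

Part (ii) bounds $\|q_s\|$, and the same argument for $\dot Q$ bounds
$\|\dot q_s\|$. It also gives $|R_{q_s}(t)|\le r(t)+L^2/\sqrt d$ for
$|t|\le d$, so $\int|R_{q_s}|^3\le C$. Finally, $\widetilde q_s(\omega)$ is
centered Gaussian with variance at most $Cd$. The grid argument bounds it by
$L\sqrt d$ for $|\omega|\le d$. For $|\omega|>d$, integration by parts bounds
it by $CL$.
\end{proof}

\subsection{Recovery of the graph with unknown subject-level filters}
\label{app:filter}

We use the following result of~\cite[Section S3.1]{lerner}: two Gaussian
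filter matrices with unit diagonal amplitudes and acyclic off-diagonal support
are equal if they have the same spectral density
$F_H=\widetilde H\widetilde H^*$.

\begin{proposition}[Consistency of the filter]\label{prop:filter}
Let $m\ge2$ and $n\ge D^2$. There are an estimator $\widehat H\in\Theta$ and a
deterministic sequence $\kappa=\kappa(D)\to0$, depending only on $k$ and $B$,
such that with high probability $\widehat H$ has graph $\mathcal G$ and
\[
 \|\widehat H-H\|_\infty+\|\widehat r-r\|_\infty\le\kappa,\qquad
 \widehat r=\operatorname{tr}(\widehat H*\widehat H^\top).
\]
\end{proposition}

\begin{proof}
For a measure $\mu$ on $[1/B,B]$ of mass at most one, put
\[
 K_{H,\mu}=K+\int g_\lambda*g_\lambda*K\,\mu(d\lambda),\qquad
 G_{H,\mu}(x)=\int_0^xK_{H,\mu}(t)\,dt\quad(0\le x\le1).
\]
The spectral density of $K_{H,\mu}$ is $c_\mu F_H$, where
$c_\mu=1+\int\widetilde g_\lambda^{\,2}\,d\mu$ is positive and tends to one at
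infinity.

Suppose that $G_{H,\mu}=G_{H',\mu'}$. By analyticity,
$c_\mu F_H=c_{\mu'}F_{H'}$. Acyclicity gives
$\det F_H=\prod_v\widetilde H_{vv}^{\,2}$, which is a single Gaussian in
$\omega$. Taking determinants, $(c_\mu/c_{\mu'})^k=e^{a+a'\omega^2}$ for real
$a,a'$. The limit at infinity forces $a=a'=0$. Hence $F_H=F_{H'}$, and so
$H=H'$.

Now take $\mu=\sum_u\E[\pi_u^2\delta_{\lambda_u}]$. Indexing subjects by $i$,
define
\[
 \widehat G_{vv'}(x)=\frac{k^2D}{n}\sum_{i=1}^ny_{i1}y_{i2}\,
 \mathbf 1\{v_{i1}=v,\ v_{i2}=v',\ 0<t_{i1}-t_{i2}\le x\}.
\]
Its conditional mean given $Q$ is
$\int_0^x(1-t/D)\E[Y_v(t)Y_{v'}(0)\mid Q]\,dt$, and its expected conditional
variance is $O(D/n)$. Averaging~\eqref{eq:model} over the shifts writes
$\E[Z(t)Z(0)^\top\mid Q]$ as a convex combination of time averages over single
pathways and of products of the means of two distinct pathways. The time
averages have standard deviation $O(T^{-1/2})$. The products are centered, with
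standard deviation $O(1/T)$. It follows that
$\E\|\widehat G-G_{H,\mu}\|_{L^2[0,1]}^2\le C/D$.

Let $(\widehat H,\widehat\mu)$ minimize the $L^2$ distance to $\widehat G$.
With the weak topology on measures, the parameter set is compact and
$(H,\mu)\mapsto G_{H,\mu}$ is continuous. Since $G_{H,\mu}$ determines $H$,
both $H$ and $r$ are uniformly continuous functions of it. This gives
$\kappa$. The graph is correct once $\kappa<1/B$.
\end{proof}

\subsection{Localization of the moment form}

In this subsection and the next two, $m\ge3$. For a tuple
$b=(b_1,\dots,b_m)$ of test functions, define
\begin{equation}\label{eq:gamma}
 \gamma_l(s)=\langle b_l,q_{s+o_l}\rangle,
\end{equation}
and
\[
 \xi_l=\langle b_l,Z(o_l+\cdot)\rangle
 =\sum_u\pi_u(g_{\lambda_u}*\gamma_l)(u,\tau_u),\qquad
 \cM(b)=\E\Big[\prod_{l=1}^m\xi_l\,\Big|\,Q\Big].
\]
The form $\cM$ is $m$-linear. Let $\nu_u=p\,\E[\pi_u^m\delta_{\lambda_u}]$. By
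\eqref{eq:balance}, this measure on $[1/B,B]$ has mass in $[1/B,B]$.

The next result says that $\cM$ is large only on tests that correlate with a
true window, and that one true window among the tests isolates its own state.

\begin{proposition}[Localization]\label{prop:local}
Suppose that $\varrho\le(\log N)^{-(6m+3)}$. There is a constant $C_1$ such
that, with high probability, every $b\in(\cB-\cB)^m$ satisfies
\begin{equation}\label{eq:detect}
 N|\cM(b)|\le C_1\min_l\|\gamma_l\|_\infty+L^{-1/2}.
\end{equation}
If in addition $b_j=q_{s+o_j}$ for some $j$ and some state $s$ of pathway $u$,
then
\begin{equation}\label{eq:isolate}
 \Big|N\cM(b)-\int\nu_u(d\lambda)\int_\R(g_\lambda*r)(x)
 \prod_{l\ne j}(g_\lambda*\gamma_l)(s+x)\,dx\Big|\le L^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
For real functions $e_1,\dots,e_m$ on $\cS$, set
\[
 \Phi(e)=\sum_u\int\nu_u(d\lambda)\int_\T\prod_l(g_\lambda*e_l)(u,\tau)\,d\tau .
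\]
Norms with a subscript are taken on $\cS$. Young's and H\"older's inequalities
give, for any ordering of the indices,
\begin{equation}\label{eq:phi}
 |\Phi(e)|\le C\|e_1\|_2\|e_2\|_2\prod_{l\ge3}\|e_l\|_\infty,\qquad
 |\Phi(e)|\le C\|e_1\|_1\prod_{l\ge2}\|e_l\|_\infty .
\end{equation}
Steps 1 to 3 show that, with high probability, every $b\in(\cB-\cB)^m$ admits
functions $e_l$ such that
\begin{equation}\label{eq:claim}
 \|\gamma_l-e_l\|_\infty\le\frac{2L}{\sqrt d},\qquad
 \|e_l\|_2\le CL^3,\qquad|N\cM(b)-\Phi(e)|\le\frac CL .
\end{equation}

\emph{Step 1: a fixed test.}
Let $\mathcal A_b$ be the closed set of pathway collections for which
\[
 \max_l\|\gamma_l\|_\infty\le L/\sqrt d\qquad\text{and}\qquad
 N|\cM(b)|\le L\sqrt\varrho .
\]
We show that $\PP(Q\in\mathcal A_b)\ge1/2$. Each $\gamma_l(s)$ is centered
Gaussian with variance at most $C/d$. The first condition thus holds with high
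probability, by the grid argument of Lemma~\ref{lem:typical}.

For the second, take two independent subjects, the second marked by primes, so
that $\E\cM(b)^2=\E\prod_l\xi_l\xi_l'$. Given their gates, scales and shifts,
these $2m$ variables are jointly centered Gaussian. The intervals
$[o_l,o_l+d]$ are at least $d$ apart on $\T$. Hence two distinct variables of
one subject have covariance $O(e^{-cd^2})$. Across subjects,
\[
 |\Cov(\xi_l,\xi_j')|\le\frac{CW}d+Ce^{-cd^2},\qquad
 W=\sum_u\pi_u\pi_u'\,\mathbf 1\{|\tau_u-\tau_u'|\le2D\}\le1 .
\]
By~\eqref{eq:balance}, $\E W\le CD/N$. Isserlis' formula gives
$\E\cM(b)^2\le Cd^{-m}D/N$, that is, $\E(N\cM(b))^2\le C\varrho$. Markov's
inequality completes the step.

\emph{Step 2: all tests at once.}
We work on the event of Lemma~\ref{lem:typical}. Divide $[0,d]$ into
$\lceil d\rceil$ equal cells. Let $V$ be the space of piecewise polynomials of
degree at most $CL$ on these cells, so that $\dim V\le CdL$. By Taylor
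expansion and Lemma~\ref{lem:typical}(i), every window is within $N^{-3}$ of
$V$.

Choose a deterministic set $\mathcal N\subset\cB-\cB$ whose orthogonal
projection on $V$ is an $N^{-3}$-net of the projection of $\cB-\cB$. We can
take $\log|\mathcal N|\le CdL^2$. Replacing each $b_l$ by its net point changes
$\gamma_l$ by $O(N^{-3})$ uniformly, and changes $N\cM(b)$ by $O(N^{-2})$. It
therefore suffices to prove~\eqref{eq:claim} for $b\in\mathcal N^m$, with
$L/\sqrt d$ as the first bound.

Apply (T1) with $x=L^2\sqrt d$ and take a union bound. With probability at
least $1-e^{CdL^2-dL^4/2}$, each $b\in\mathcal N^m$ has a decomposition
\[
 Q=Q^0+H*h,\qquad Q^0\in\mathcal A_b,\qquad\|h\|_2\le L^2\sqrt d .
\]
Write $\gamma_l=\gamma_l^0+e_l$ accordingly. The map $h\mapsto e_l$ is a
Fourier multiplier of norm at most $C\sup|\widetilde b_l|/d\le CL/\sqrt d$.
Thus $\|e_l\|_2\le CL^3$. Also $\|e_l\|_\infty\le C$, since $\gamma_l$ and
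$\gamma_l^0$ are bounded.

\emph{Step 3: expansion.}
In this step, expectations are over one subject, with $Q$ fixed. We have
$\xi_l=\xi_l^0+\zeta_l$, where
\[
 \zeta_l=\sum_u\pi_u\zeta_{lu},\qquad
 \zeta_{lu}=(g_{\lambda_u}*e_l)(u,\tau_u).
\]
Here $|\xi_l^0|\le CL/\sqrt d$ and $|\zeta_{lu}|\le C$. Jensen's inequality
and~\eqref{eq:balance} give $\E\zeta_l^2\le CL^6/N$. Expand
$N\E\prod_l(\xi_l^0+\zeta_l)$.
\begin{itemize}
\item The term with no factor $\zeta$ is at most $L\sqrt\varrho$ in absolute
value, because $Q^0\in\mathcal A_b$.
\item A term with exactly one such factor is at most
$CN\cdot L^3N^{-1/2}(L/\sqrt d)^{m-1}\le CL^{m+2}\sqrt\varrho$.
\item A term with at least two such factors and at least one factor $\xi^0$ is
at most $CL^7/\sqrt d$, by the Cauchy--Schwarz inequality.
\end{itemize}
All these terms are $O(1/L)$.

The remaining term is $N\sum_{u_1,\dots,u_m}\E\prod_l\pi_{u_l}\zeta_{lu_l}$.
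Its part with $u_1=\dots=u_m$ equals $\Phi(e)$. For the rest, let
$a_u^2=CT^{-1}\sum_l\|e_l(u,\cdot)\|_{L^2(\T)}^2$. Then
$\E[\zeta_{lu}^2\mid\pi,\lambda]\le a_u^2$ and $\sum_ua_u^2\le CL^6/T$. A
nonconstant tuple has three positions whose indices $u,u',u''$ are not all
equal. By independence of the shifts and Cauchy--Schwarz, the product of the
three corresponding factors $|\zeta_{lu_l}|$ has conditional mean at most
$a_ua_{u'}a_{u''}$. The other factors are bounded, and the gates sum to one.
The nonconstant tuples thus contribute at most
\[
 CN\,\E\Big(\sum_u\pi_ua_u\Big)^3
 \le CN\max_ua_u\sum_ua_u^2\,\E\pi_u\le\frac{CL^9}{\sqrt T}.
\]
This proves~\eqref{eq:claim}.

\emph{Step 4: conclusions.}
Let $U_l=\{|\gamma_l|>d^{-1/10}\}$ and
$\gamma_l^\sharp=\gamma_l\mathbf 1_{U_l}$. By~\eqref{eq:claim}, $U_l$ has
measure at most $CL^6d^{1/5}\le d^{1/4}$, and
$\|e_l-\gamma_l^\sharp\|_\infty\le2d^{-1/10}$. By~\eqref{eq:bessel}
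and~\eqref{eq:geometry}, $\|\gamma_l^\sharp\|_2\le C$. Replace the $e_l$ by
the $\gamma_l^\sharp$ one at a time, measuring the difference in supremum norm
in the first bound of~\eqref{eq:phi}. This is possible because $m\ge3$, and it
costs $O(L^6d^{-1/10})$. The same bound gives
$|\Phi(\gamma^\sharp)|\le C\|\gamma_l\|_\infty$ for every $l$, which
proves~\eqref{eq:detect}.

Suppose that $b_j=q_{s+o_j}$. By~\eqref{eq:geometry} and~\eqref{eq:claim},
$e_j$ is uniformly within $CL^2/\sqrt d$ of the function equal to the
periodization of $r(\cdot-s)$ on pathway $u$ and to zero elsewhere.
Substituting this function costs $O(L^8/\sqrt d)$, by the first bound
in~\eqref{eq:phi}. Its $L^1$ norm is bounded. By the second bound, replacing
the other $e_l$ by $\gamma_l$ then costs $O(L/\sqrt d)$. Unfolding the
periodization gives~\eqref{eq:isolate}.
\end{proof}

\subsection{Stable identifiability of the pathways}

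This subsection is deterministic. We first collect the properties of the true
model that will be required of a candidate.

\begin{definition}
A \emph{regular system} $(p,Q,r,(\nu_u),\cM)$ consists of a $C^1$ function
$Q:\{1,\dots,p\}\times\T\to\R^k$, a function $r=\operatorname{tr}(H*H^\top)$
with $H\in\Theta$, measures $\nu_u$ on $[1/B,B]$ with masses in $[1/B,B]$, and
an $m$-linear form $\cM$. We require that all windows lie in $\cB$, that
\eqref{eq:geometry} holds, and that the two conclusions of
Proposition~\ref{prop:local} hold, with $N=pT$ and $\gamma_l$ given
by~\eqref{eq:gamma}.
\end{definition}

\begin{proposition}[The moment form determines the pathways]\label{prop:rigid}
Consider two sequences of regular systems with the same $T$ and $D\to\infty$,
the second marked by primes. Suppose that $N'\le N$ and
\[
 \|r-r'\|_\infty\to0,\qquad N'\sup_{b\in\cB^m}|\cM(b)-\cM'(b)|\to0 .
\]
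Then $p'=p$ eventually, and $\err(Q',Q)\to0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the sizes are comparable.}
In any regular system, \eqref{eq:isolate} and~\eqref{eq:geometry} give, for
every state $s$,
\begin{equation}\label{eq:self}
 N\cM(q_{s+o_1},\dots,q_{s+o_m})
 \ge B^{-1}\min_\lambda\int(g_\lambda*r)^m-o(1)\ge c .
\end{equation}
Apply this to the primed system. Since $|\cM|\le C/N$ on $\cB^m$
by~\eqref{eq:detect}, we obtain $N'\ge cN$. The two systems can now be treated
symmetrically.

\emph{Step 2: a local limit.}
Take any sequence of states $s\in\cS$. By~\eqref{eq:self}, and
by~\eqref{eq:detect} for the primed system, there are states $s'$ with
$|\langle q_s,q'_{s'}\rangle|\ge c$. Here we used $o_1=0$. Let $u$ and $u'$ be
the pathways of $s$ and $s'$. The functions
\[
 x\mapsto\langle q_{s+o_l},q'_{s'+o_l+x}\rangle
\]
are uniformly bounded and uniformly Lipschitz, because all windows lie in
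$\cB$. Along a subsequence, they converge locally uniformly to functions
$\Gamma_l$, with $\Gamma_1(0)\ne0$. Applying~\eqref{eq:bessel}
and~\eqref{eq:geometry} on bounded intervals shows that $\Gamma_l\in L^2(\R)$.

Along a further subsequence, $r$ and $r'$ converge to a common limit in the
same family, which we still call $r$. We may also assume that $\nu_u$ and
$(N/N')\nu'_{u'}$ converge weakly to nonzero measures $\nu$ and $\nu'$.

Moving two windows by the same bounded amount changes their inner product by
$o(1)$. This follows from Cauchy--Schwarz on the end pieces and
from~\eqref{eq:geometry} with bounded $a$. Hence
\begin{equation}\label{eq:cross}
 \langle q_{s+o_l+y},q'_{s'+o_l+x}\rangle\to\Gamma_l(x-y).
\end{equation}

\emph{Step 3: mixed tests.}
Let $I$ be a nonempty proper subset of $\{1,\dots,m\}$, and fix real numbers
$x_1,\dots,x_m$. Choose
\[
 b_l=q_{s+o_l+x_l}\quad(l\in I),\qquad b_l=q'_{s'+o_l+x_l}\quad(l\notin I).
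\]
This tuple contains a window of each system, so~\eqref{eq:isolate} applies to
both. By~\eqref{eq:geometry}, \eqref{eq:cross} and dominated convergence,
\begin{equation}\label{eq:mixed}
 \int\nu(d\lambda)\int\prod_l(g_\lambda*A_l)(x-x_l)\,dx
 =\int\nu'(d\lambda)\int\prod_l(g_\lambda*A_l')(x-x_l)\,dx,
\end{equation}
where $(A_l,A_l')=(r,\Gamma_l)$ for $l\in I$, and
$(A_l,A_l')=(\Gamma_l(-\,\cdot),r)$ for $l\notin I$.

On the hyperplane $\Omega=\{\omega\in\R^m:\sum_l\omega_l=0\}$, put
\[
 \Lambda(\omega)=\int\prod_l\widetilde g_\lambda(\omega_l)\,\nu(d\lambda)>0,
\]
and define $\Lambda'>0$ from $\nu'$ in the same way. As a function of
$(x_l)$, the left side of~\eqref{eq:mixed} is, up to a constant, the Fourier
transform over $\Omega$ of $\Lambda(\omega)\prod_l\widetilde A_l(\omega_l)$.
This function is integrable, since each $\widetilde g_\lambda\widetilde A_l$ is
integrable and at least one is bounded, uniformly in $\lambda$. The right side
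has the same form, so the two functions agree almost everywhere. We divide by
$\prod_l\widetilde r(\omega_l)$ and write
$h_l=\widetilde\Gamma_l/\widetilde r$. This gives
\begin{equation}\label{eq:functional}
 \Lambda(\omega)\prod_{l\notin I}\overline{h_l(\omega_l)}
 =\Lambda'(\omega)\prod_{l\in I}h_l(\omega_l)
 \qquad\text{for almost every }\omega\in\Omega .
\end{equation}

\emph{Step 4: solving the functional equation.}
Let $j\ne1$. Since $m\ge3$, we may take $I=\{1,j\}$. Multiply the resulting
identity by $\overline{h_j(\omega_j)}$ and compare it with the identity for
$I=\{1\}$. We obtain
\[
 h_1(\omega_1)\big(|h_j(\omega_j)|^2-1\big)=0 .
\]
The coordinates $\omega_1$ and $\omega_j$ vary freely on $\Omega$, and $h_1$ is
nonzero on a set of positive measure. Therefore $|h_j|=1$ almost everywhere.
Exchanging the roles of $1$ and $j$ gives $|h_1|=1$ as well. Now
\eqref{eq:functional} reads $\prod_lh_l(\omega_l)=\Lambda/\Lambda'$. The left
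side has modulus one and the right side is positive, so
\begin{equation}\label{eq:pexider}
 \prod_lh_l(\omega_l)=1\qquad\text{almost everywhere on }\Omega .
\end{equation}

Solve~\eqref{eq:pexider} for $h_1(\omega_1)$, substitute
$\omega_m=-\sum_{l<m}\omega_l$, and integrate
$\omega_2,\dots,\omega_{m-1}$ over $[0,1]$. This expresses $h_1$ as a
convolution of a bounded function with an integrable one. Thus $h_1$, and by
symmetry each $h_l$, has a continuous version, and~\eqref{eq:pexider} holds
everywhere on $\Omega$.

Put $\varsigma_l=h_l(0)$. Since $\Gamma_l$ is real, $\varsigma_l=\pm1$, and
\eqref{eq:pexider} gives $\prod_l\varsigma_l=1$. Taking two nonzero
coordinates in~\eqref{eq:pexider} shows that all the functions
$h_l/\varsigma_l$ coincide. Taking three shows that this common function is a
continuous character of $\R$. Hence
$h_l(\omega)=\varsigma_le^{-i\omega x_0}$ for one real $x_0$, and
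$\Gamma_l=\varsigma_lr(\cdot-x_0)$. All squared window norms tend to $r(0)$, so
\[
 \|q'_{s'+x_0+o_l}-\varsigma_lq_{s+o_l}\|\to0,\qquad l=1,\dots,m .
\]

The sequence of states was arbitrary, and the argument applies within any
subsequence. We conclude that there are maps $\psi_0:\cS\to\cS'$ and signs
$\varsigma_l(s)$, with product one, such that
\begin{equation}\label{eq:match}
 \sup_{s\in\cS}\max_l\|q'_{\psi_0(s)+o_l}-\varsigma_l(s)q_{s+o_l}\|\to0 .
\end{equation}
The same statement holds with the two systems exchanged.

\emph{Step 5: assembly.}
From here on, $o(1)$ is uniform in the states. In either system,
\eqref{eq:geometry} gives, for $\varsigma=\pm1$,
\[
 \frac1d\int_0^{d/2}|Q(s_1+t)-\varsigma Q(s_2+t)|^2dt
 =r(0)-\varsigma\,r(|s_1-s_2|)+o(1).
\]
So if two half-windows agree up to a sign and an error $o(1)$, the sign is $+1$
and their starting states are within $o(1)$. We call this \emph{uniqueness}.

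Write $\varsigma=\varsigma_1$, and let $0\le t\le d/2$. By~\eqref{eq:match},
the half-window of $Q$ at $s+t$ matches that of $Q'$ at $\psi_0(s)+t$, with
sign $\varsigma(s)$. It also matches the one at $\psi_0(s+t)$, with sign
$\varsigma(s+t)$. Uniqueness gives
\begin{equation}\label{eq:drift}
 \varsigma(s+t)=\varsigma(s),\qquad\psi_0(s+t)=\psi_0(s)+t+o(1).
\end{equation}
Thus $\varsigma$ is constant on each pathway. Uniqueness also gives
$\varsigma_l(s)=\varsigma(s+o_l)$. Hence $\varsigma^m=1$, and $\varsigma=1$
when $m$ is odd.

Interpolate $\psi_0$ linearly between the points of a grid with spacing in
$[1,2]$. By~\eqref{eq:drift}, the resulting map $\psi$ is continuous, locally
strictly increasing, and within $o(1)$ of $\psi_0$. If $\psi(s_1)=\psi(s_2)$,
then $|s_1-s_2|=o(1)$ by uniqueness, and so $s_1=s_2$ by monotonicity. Thus
$\psi$ is injective. The image of each circle is open and compact, so it is a
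whole circle. Every state of $\cS'$ matches some $s\in\cS$, and by uniqueness
it lies within $o(1)$ of $\psi(s)$. Every circle is therefore reached. Hence
$\psi$ is a homeomorphism and $p'=p$.

Finally, a stretch of length $D$ consists of $6m$ half-windows. We apply
\eqref{eq:drift} at most $6m$ times and use~\eqref{eq:match}, together with
$\|q'_{s'+x}-q'_{s'}\|\le C_0|x|$. This gives $\err(Q',Q)\to0$.
\end{proof}

\subsection{The estimator and proof of Theorem~\ref{thm:upper}}
\label{app:estimator}

\paragraph{A statistic for one record.}
For $b\in\cB^m$, let $b_{l,v}$ denote coordinate $v$ of $b_l$, and set
\[
 f_b=\frac1d\int_0^d\prod_{l=1}^m
 \Big[\frac{kD}d\,b_{l,v_l}(t_l-o_l-x)\,y_l\Big]dx .
\]
We work conditionally on $Q$, on the event of Lemma~\ref{lem:typical}. Given
$Y$, the brackets are independent, with means
$\langle b_l,Y(o_l+x+\cdot)\rangle$. The process $Z$ is stationary given $Q$.
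The contributions of $X$ to distinct brackets are centered Gaussian,
independent of $Z$, and have covariances $O(e^{-cd^2})$. Hence
\begin{equation}\label{eq:bias}
 \E[f_b\mid Q]=\cM(b)+O(e^{-cd^2}).
\end{equation}
By Jensen's inequality, \eqref{eq:balance} and Lemma~\ref{lem:typical}(i),
$\E[|Z(t)|^{2m}\mid Q]\le C$. So $\prod_ly_l^2$ has bounded conditional mean
for every schedule. Integrating over the schedule gives
\begin{equation}\label{eq:variance}
 \E[f_b^2\mid Q]\le\frac C{d^2}\int_0^d\!\!\int_0^d
 \prod_l|R_{b_l}(x-x')|\,dx\,dx'\le\frac Cd,
\end{equation}
by H\"older's inequality and the definition of $\cB$. The factor $1/d$, gained
by averaging over $x$, will offset the dimension of the test functions.

\paragraph{Definition of the estimator.}
We keep at most $D^{2m}$ records. Since $N\le D^{m-1}$, we still have
$n/N^2\to\infty$. We compute $\widehat H$, its graph, and $\widehat r$ as in
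Proposition~\ref{prop:filter}.

Averaging $b\in\cB$ over cells of length at most $\varepsilon/(4C_0)$ moves it
by at most $\varepsilon/4$. The averaged functions form a bounded set in
dimension $Cd/\varepsilon$. For $\varepsilon\le1/2$, the set $\cB$ therefore
contains an $\varepsilon$-net $\cB_\varepsilon$ with
$\log|\cB_\varepsilon|\le Cd\varepsilon^{-3/2}$.

For $p'=1,2,\dots$, put $N'=p'T$ and $\varepsilon=(N'/\sqrt n)^{1/2}$, and
continue while $\varepsilon\le1/2$. For $b\in\cB_\varepsilon^m$, let
$\widehat\cM(b)$ be the median-of-means estimate based on $f_b$, with
$\beta=\lceil C_2d\varepsilon^{-3/2}\rceil$ blocks, where $C_2$ is a large
constant. Note that $\beta\le Cn^{7/8}\le n$. We stop at the first $p'$ for
which some regular system with $p'$ pathways satisfies
\begin{equation}\label{eq:fit}
 \|r'-\widehat r\|_\infty\le\kappa,\qquad
 N'\max_{b\in\cB_\varepsilon^m}|\cM'(b)-\widehat\cM(b)|\le\varepsilon,
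\end{equation}
and return $(\widehat p,\widehat Q)=(p',Q')$. If there is no such $p'$, we
return one zero pathway. Rounding the inputs to a sufficiently fine countable
set, and doubling $\kappa$, makes this choice measurable without affecting the
argument.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Proposition~\ref{prop:filter} gives the statements about the filter and the
graph. For $p'\le p$, we have $\varepsilon\le(N/\sqrt n)^{1/2}\to0$ and
$n^{-1/2}=\varepsilon^2/N'$. Apply (T4) with~\eqref{eq:bias}
and~\eqref{eq:variance}, and take a union bound. With high probability, for
all $p'\le p$ and all $b\in\cB_\varepsilon^m$,
\[
 N'|\widehat\cM(b)-\cM(b)|\le C\varepsilon^{5/4}+CNe^{-cd^2}\le\varepsilon .
\]
By Lemma~\ref{lem:typical} and Proposition~\ref{prop:local}, the true system is
regular with high probability. It then satisfies~\eqref{eq:fit} with $p'=p$,
so the procedure stops at some $p'\le p$.

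The selected system has $\|r'-r\|_\infty\le2\kappa$, and
$N'|\cM'-\cM|\le2\varepsilon$ on the net. To extend this bound to $\cB^m$,
replace one argument at a time by its net point and apply~\eqref{eq:detect} to
the difference, in both systems. Since $\|\gamma_l\|_\infty\le C_0\|b_l\|$ and
$N'\le N$, we get
\[
 N'\sup_{b\in\cB^m}|\cM'(b)-\cM(b)|\le C(\varepsilon+L^{-1/2})\to0 .
\]
These bounds are dominated by deterministic sequences that are uniform over
the model. On the event just described, $\widehat p=p$ and the error tends to
zero uniformly. Otherwise we could select a sequence of outcomes that
contradicts Proposition~\ref{prop:rigid}.
\end{proof}

\subsection{Information bounds and proof of Theorem~\ref{thm:lower}}

We write $\mathrm I$ for mutual information. The next lemma holds whether or
not signs are allowed in~\eqref{eq:loss}.

\begin{lemma}[From information to error]\label{lem:fano}
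If $\mathrm I(Q;\mathrm{data})=o(N)$, nothing can be learned. If
$\mathrm I(Q;\mathrm{data})=O(N)$, there is $\eta>0$ such that every estimator
has $\limsup\PP(\err\le\eta)\le1/2$.
\end{lemma}

\begin{proof}
We may assume that $\widehat p=p$. Let $U\subset\cS$ be a union of
$P=p\lfloor T/D\rfloor$ disjoint segments $[s_i,s_i+D-1]$, so that
$N/2\le PD\le N$. Place on $\widehat\cS$ a grid of mesh at most $1/N$, with at
most $2N^2$ points. Let $\mathcal L$ be the list of functions on $U$ obtained by
copying onto each segment, with either sign, a stretch of $\widehat Q$ that
starts at a grid point. This list depends only on the estimate, and
$\log|\mathcal L|\le P\log(4N^2)=o(N)$.

Suppose that $|\dot Q|\le L$, which holds with high probability, and that
$\err\le x\le r(0)$. Moving each $\psi(s_i)$ forward to the next grid point
shows that some $G\in\mathcal L$ satisfies
\begin{equation}\label{eq:list}
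 \int_U|G-Q|^2\le PD\,(x+o(1)).
\end{equation}
By the data-processing inequality, an event that has probability at most
$e^{-a}$ when $Q$ and the data are made independent has true probability at
most $(\mathrm I(Q;\mathrm{data})+\log2)/a$.

For the first claim, take $x=r(0)-\eta$. We have
$\int_U|Q|^2=PD(r(0)+o_\PP(1))$. Outside an event of vanishing probability,
\eqref{eq:list} thus forces the projection of $Q$ on $G$ in $L^2(U)$ to have
squared norm at least $\eta N/4$. For fixed $G$, the coefficient of this
projection is centered Gaussian with variance at most $C$. Under independence,
the probability that some $G\in\mathcal L$ has such a projection is at most
$e^{o(N)-c\eta N}$. The first claim follows.

For the second, take $x=\eta$. Consider the integrals of the first coordinate
of $Q$ over unit intervals in $U$, separated by a large constant. There are
$M\ge cN$ of them. By diagonal dominance their covariance matrix is at least
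$c$ times the identity, so their joint density is at most $C^M$. Inequality
\eqref{eq:list} places this vector in a ball of radius $\sqrt{2\eta N}$
determined by $G$, whose volume is at most $(C\eta)^{M/2}$. Under independence,
this has probability at most $e^{o(N)}(C\eta)^{M/2}$. A sufficiently small
$\eta$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Condition on the schedule of one subject. Let $\varphi_\Sigma$ be the Gaussian
density of the individual component plus the measurement errors at the visits.
Its covariance $\Sigma$ has eigenvalues in $[1/B,C]$. The pathway contribution
$z\in\R^m$ has coordinates
\[
 z_l=\int_\cS\alpha_l(s)\,Q(s)_{v_l}\,ds,
\]
where $\alpha_l\ge0$ is built from the periodized filters in~\eqref{eq:model}.
We have $\int\alpha_l\le C$. Uniformity of the shifts and~\eqref{eq:balance}
give $\E\alpha_l(s)\le C/N$.

Given $Q$, the measurements have density
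$f_Q(y)=\E_\alpha\varphi_\Sigma(y-z)$. Put $\bar f=\E_Qf_Q$. By (T2) and then
Cauchy--Schwarz,
\[
 \Var_Qf_Q(y)\le C\sum_l\E_Q\int_\cS
 \big(\E_\alpha[\alpha_l(s)|\nabla\varphi_\Sigma(y-z)|]\big)^2ds
 \le\frac CN\,\E_\alpha\E_Q|\nabla\varphi_\Sigma(y-z)|^2 .
\]
Pointwise, $|\nabla\varphi_\Sigma|^2\le C\varphi_{2\Sigma/3}$. Given $\alpha$,
the vector $z$ is centered Gaussian with a bounded covariance $\Sigma_\alpha$.
Therefore
\[
 \E_Q|\nabla\varphi_\Sigma(y-z)|^2\le C\varphi_{2\Sigma/3+\Sigma_\alpha}(y)
 \le Ce^{-c|y|^2}\varphi_{\Sigma+\Sigma_\alpha}(y).
\]
Averaging over $\alpha$ gives $\Var_Qf_Q(y)\le CN^{-1}e^{-c|y|^2}\bar f(y)$.
Relative entropy is bounded by the $\chi^2$ divergence, so the information in
one record is at most
\[
 \int\frac{\Var_Qf_Q(y)}{\bar f(y)}\,dy\le\frac CN .
\]
Records are independent given $Q$, so $\mathrm I(Q;\mathrm{data})\le Cn/N$.
Lemma~\ref{lem:fano} gives both statements.
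\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b) and (c)]
For (b), put $J=\lfloor\varrho^{1/(2m+1)}\rfloor\ge L^3-1$. We work on the
event of Lemma~\ref{lem:typical}(i). For each choice of tasks and each
multi-index $j$ with $|j|\le J$, consider the moment
\[
 \E\Big[\prod_lZ_{v_l}(t_l)^{j_l}\,\Big|\,Q\Big].
\]
By stationarity, it depends only on $(t_l-t_1)_{l\ge2}\in[-D,D]^{m-1}$. As a
function of these gaps it is entire, and it is bounded by $(CL)^J$ when their
imaginary parts are at most $2$ in absolute value.

Cover $[-D,D]^{m-1}$ by $CD^{m-1}$ unit cubes. On each cube, truncate the
Taylor series at degree $CJ\log L$ in each variable and round its coefficients.
By Cauchy's estimates, $C(J\log L)^m$ nats per cube specify the moment to
accuracy $e^{-J}$. There are at most $CJ^m$ moments. The event is thus
partitioned into classes within which all these moments agree to within
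$2e^{-J}$. The logarithm of the number of classes is at most
\[
 CD^{m-1}J^{2m}(\log L)^m\le CN(\log L)^m/J=o(N).
\]

Next we compare two members of one class, for a fixed schedule. If $\mu$ and
$\mu'$ are compactly supported laws on $\R^m$ and $\varphi$ is the standard
Gaussian density, orthogonality of the Hermite polynomials gives
\[
 \int\frac{(\mu*\varphi-\mu'*\varphi)^2}{\varphi}
 =\sum_j\frac1{j!}\Big(\int x^j\,d(\mu-\mu')\Big)^2 .
\]
Apply this to the two conditional laws of
$(Z_{v_l}(t_l)/\sigma_{v_l})_{l\le m}$. The terms with $|j|\le J$ sum to at most
$Ce^{-2J}$. The others sum to at most $4\sum_{i>J}(CL^2)^i/i!\le e^{-J}$.
Adding the independent component $X$ cannot increase total variation. By
Cauchy--Schwarz, the two record laws are therefore within $Ce^{-J/2}$ in total
variation.

Fix a representative of each class, treating the complement of the event as
one more class. Generate a synthetic cohort from the representative of the
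class of $Q$. Its mutual information with $Q$ is at most the logarithm of the
number of classes, which is $o(N)$. Jointly with $Q$, it differs from the real
cohort by at most $o(1)+Cne^{-J/2}=o(1)$ in total variation. Applying
Lemma~\ref{lem:fano} to the synthetic cohort proves (b).

For (c), each moment is a single number, so the factor $D^{m-1}$ is absent.
The same argument applies with $J=\lfloor N^{1/(2m+1)}\rfloor$.
\end{proof}

\end{document}
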